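\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}
\newcommand{\bM}{\bm{M}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Limits of Global Convergence for the Iteratively Reweighted Method on Nonconvex $\ell_p$ Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines how far global convergence extends for the iteratively reweighted $\ell_1$ ball method of Wang, Yang and Jiang, which minimizes a $C^2$ function with $L$-Lipschitz gradient over the $\ell_p$ ball, $0<p<1$. Their main theorem states that every cluster point is first-order stationary. We show that it is false in every dimension $n\ge3$. However small the fixed stepsize, there is a $C^\infty$ strongly convex objective, with condition number arbitrarily close to one, for which the method converges to a nonstationary point from the origin and from an open set of initial points. We also find two sharp boundaries for stepsizes below $2/L$. The theorem is true for all $C^2$ objectives when $n\le2$. When $n\ge3$, it is true for all least-squares objectives if and only if the stepsize is at most $1/L$.
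\end{abstract}

{\small\textbf{\textit{Keywords---}} nonconvex $\ell_p$ ball, iterative reweighting method, global convergence, counterexample, stepsize threshold}

\section{Introduction}

Constraining the $\ell_p$ quasi-norm with $p\in(0,1)$ is a common way to obtain sparse solutions in compressed sensing and statistics \cite{BR,ORS}. The feasible set is nonconvex and has cusps, so a practical strategy is to replace it at each iteration by an inscribed weighted $\ell_1$ ball. Yang, Wang and Wang \cite{YWW} did this for the Euclidean projection problem, smoothing every component with a parameter that is driven to zero. Wang, Yang and Jiang \cite{WYJ} then proposed the iteratively reweighted $\ell_1$ ball algorithm (IR1B) for general smooth objectives. It needs no smoothing schedule, because it perturbs only the components that are exactly zero. A related method takes Frank--Wolfe steps in the interior of the ball \cite{WYD}.

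The main result of \cite{WYJ}, Theorem~4.9, asserts that all cluster points of IR1B are first-order stationary. The stepsize is $1/\beta$, where the statement of the algorithm allows $\beta>L/2$ and the analysis assumes $\beta>L$. One would like to strengthen this result, for example by proving a rate or convergence of the whole sequence.

In this paper, we show that at this level of generality the result must be weakened instead. A tiny nonzero component has a huge weight, so a negligible increase in it can use up all the room in the weighted ball. Two such components can take turns doing this forever. They then both tend to zero, even if the partial derivative of one of them stays bounded away from zero. We also prove that this cannot happen in the plane, or for least squares with $\beta\ge L$.

Failures of reweighting methods have been observed before. For iteratively reweighted least squares, Straszak and Vishnoi \cite{SV} gave an example in which a component becomes exactly zero and cannot recover, and Aravkin, Burke and He \cite{ABH} gave examples in which a smoothed version fails to recover a sparse signal. The work closest to our counterexamples is that of Chen, Li and So \cite{CLS}. They show that Bregman methods, whose geometry also degenerates at small components, can stay near a nonstationary point for any prescribed finite number of iterations. In our examples the iterates converge to such a point, although it is interior to the feasible set and IR1B would leave it at once if started there. We know of no earlier counterexample to, or correction of, \cite[Theorem~4.9]{WYJ}.

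Two of our techniques have precedents. Prescribing the iterates and then fitting an objective to them is a standard way to build counterexamples; see, e.g., \cite{Dai}. Our use of an almost monotone Rayleigh quotient to extract exponential modes is modeled on the Dirichlet quotient method for parabolic equations \cite{FS}.

Our contributions are as follows. They hold for every $p\in(0,1)$, every radius and every value of the algorithm's perturbation constant, in exact arithmetic.
\begin{itemize}
\item[1.] For $n\ge3$, no fixed stepsize is small enough to guarantee stationarity, even for $C^\infty$ strongly convex objectives of condition number close to one (Theorem~\ref{thm.smooth}). The objective depends on the parameters of the algorithm. Failure occurs from the origin and from an open set. For large $n$, it also occurs with probability close to one under the random initialization of \cite{WYJ}.
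\item[2.] The dimension three is optimal. For $n\le2$ and $\beta>L/2$, all cluster points are stationary (Theorem~\ref{thm.plane}).
\item[3.] For least squares with an arbitrary matrix, all cluster points are stationary if $\beta\ge L$ (Theorem~\ref{thm.ls}). For each ratio $\beta/L\in(1/2,1)$ and each $n\ge3$, this fails for some instance and initial point (Theorem~\ref{thm.lsfail}).
\end{itemize}

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\|\bx\|_p^p=\sum_i|x_i|^p$, and $\be_i$ for the $i$th unit vector. The support of $\bx\in\R^n$ is $\Ical(\bx)$, and its complement is $\Acal(\bx)$. For an index set $\Scal$, $\bx_\Scal$ is a subvector and $\bM_{\Scal\Scal}$ is a principal submatrix. A sequence \emph{decays geometrically} if it is $O(\rho^k)$ for some $\rho\in(0,1)$. The letter $C$ denotes a positive constant that is independent of the iteration index and may change from line to line.

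\section{Algorithm description}

The problem under study is
\begin{equation}\label{P}\tag{$\mathscr{P}$}
\min_{\bx}\ f(\bx)\quad\text{s.t.}\quad \bx\in\Omega:=\{\bx\in\R^n\mid\|\bx\|_p^p\le r\},
\end{equation}
where $p\in(0,1)$, $r>0$, $f\in C^2(\R^n)$, and $\nabla f$ is $L$-Lipschitz on $\Omega$. IR1B has two parameters, $\beta>L/2$ and $c\in(0,1)$. For $\bx\in\Omega$ with $a=|\Acal(\bx)|$ zero components, let
\[
\sigma(\bx)=r-\|\bx\|_p^p,\qquad \epsilon(\bx)=c\Big(\frac{\sigma(\bx)}{a+1}\Big)^{1/p},\qquad
w_i(\bx)=\begin{cases}|x_i|^{p-1},&x_i\ne0,\\ \epsilon(\bx)^{p-1},&x_i=0.\end{cases}
\]
The radius used in \cite{WYJ} can be written as
\[
R(\bx)=\|\bx\|_p^p+\kappa_a\sigma(\bx),\qquad \kappa_a=\frac1p\Big(1-\frac{c^pa}{a+1}\Big).
\]
With $\kappa:=(1-c^p)/p$, we have $\kappa\le\kappa_a\le1/p$ and $0<R(\bx)\le r/p$. Starting from $\bx^0\in\Omega$, IR1B takes $\bx^{k+1}$ to be the Euclidean projection of $\bz^k:=\bx^k-\nabla f(\bx^k)/\beta$ onto
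\[
\Omega_k:=\Big\{\bx\ \Big|\ \sum_iw_i(\bx^k)|x_i|\le R(\bx^k)\Big\}.
\]
If $\sigma(\bx^k)=0$, the zero components have infinite weight, which means that they are fixed at zero. This description covers both subproblems of \cite{WYJ}. We use stopping tolerance zero and continue a terminated sequence as a constant one.

A point $\bx^{k+1}\in\Omega_k$ is this projection if and only if there is $\tau_k\ge0$ such that
\begin{equation}\label{soft}
x_i^{k+1}=\sgn(z_i^k)\max\{|z_i^k|-\tau_kw_i(\bx^k),0\}
\end{equation}
for all $i$ of finite weight, with the constraint of $\Omega_k$ active if $\tau_k>0$. The multiplier in \cite{WYJ} is $\lambda^{k+1}=\beta\tau_k/p$. Define
\[
\bd^k=\bx^{k+1}-\bx^k,\qquad \bs^k=\bz^k-\bx^{k+1},\qquad \nu_k=\tau_k^{1/(2-p)}.
\]
Then $-\nabla f(\bx^k)/\beta=\bd^k+\bs^k$, and for every $i$,
\begin{equation}\label{compl}
s_i^kx_i^{k+1}\ge0,\qquad |s_i^k|\,|x_i^k|^{1-p}\le\tau_k,\qquad \min\{|x_i^k|,|s_i^k|\}\le\nu_k.
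\end{equation}

\section{Convergence analysis}

This section contains the positive results. We recall the optimality conditions, describe the steps taken away from the boundary, and then prove global convergence in the plane and for least squares.

\subsection{First-order optimality condition}

As in \cite{WYJ}, an interior point $\bx$ of $\Omega$ is \emph{stationary} if $\nabla f(\bx)=\bm0$. A boundary point is stationary if there is $\lambda\ge0$ with
\[
\nabla_if(\bx)+\lambda p|x_i|^{p-1}\sgn(x_i)=0,\qquad i\in\Ical(\bx).
\]

The gap in the proof of \cite[Theorem~4.9]{WYJ} is in case (ii)-(a), which treats an interior cluster point $\bx^*$. That argument needs a point of the weighted ball at $\bx^*$ to be a limit of points of $\Omega_k$. If $x_i^k\ne0$, however, $\Omega_k$ lies in the slab $|x_i|\le(r/p)|x_i^k|^{1-p}$. This slab collapses as $x_i^k\to0$, whereas the ball at $\bx^*$ has nonempty interior.

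\subsection{Basic properties}

\begin{lemma}\label{lem.descent}
The iterates lie in $\Omega$, and $f(\bx^k)$ decreases to a limit $f^*$. With $F_k=f(\bx^k)-f^*$, we have $(\beta-L/2)\|\bd^k\|^2\le F_k-F_{k+1}$. In particular, $\bd^k\to\bm0$.
\end{lemma}
\begin{proof}
The convex set $\Omega_k$ contains $\bx^k$, and it lies in $\Omega$ by concavity of $t^p$, as in \cite[Lemma~4.4]{WYJ}. The projection inequality gives $\langle\nabla f(\bx^k),\bd^k\rangle\le-\beta\|\bd^k\|^2$. Combine this with $f(\bx^{k+1})\le f(\bx^k)+\langle\nabla f(\bx^k),\bd^k\rangle+\frac L2\|\bd^k\|^2$ and compactness of $\Omega$.
\end{proof}

Away from the boundary, a short step can make the constraint active only if some tiny component grows by a large factor. We call its index \emph{absorbing}.

\begin{lemma}\label{lem.absorb}
Fix $\sigma_0>0$. For each large $k$ with $\sigma(\bx^k)\ge\sigma_0$ and $\tau_k>0$, there is an index $i=i(k)$ with $x_i^k\ne0$ such that the following hold as $k\to\infty$ along these iterations.
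\begin{enumerate}
\item[(a)] $x_i^k\to0$, $|x_i^k|=o(|x_i^{k+1}|)$, $|x_i^k|^{1-p}\le C|z_i^k|$, and
\[
\tau_k\le|z_i^k|\,|x_i^k|^{1-p}\le C\min\{\|\bd^k\|,|z_i^k|^2\}.
\]
\item[(b)] If also $\tau_{k+1}\le2\tau_k$, then $|s_i^{k+1}|=o(|z_i^k|)$ and $|z_i^k|^2\le CF_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since the constraint is active,
\[
\sum_iw_i(\bx^k)\big(|x_i^{k+1}|-|x_i^k|\big)=R(\bx^k)-\|\bx^k\|_p^p\ge\kappa\sigma_0.
\]
Choose a term that is at least $c_0:=\kappa\sigma_0/n$. The weights of zero components are bounded and $\bd^k\to\bm0$, so $x_i^k\ne0$ for large $k$. Thus
\[
c_0|x_i^k|^{1-p}\le|x_i^{k+1}|-|x_i^k|\le\min\{\|\bd^k\|,|z_i^k|\}.
\]
This proves the first three claims. The last follows from \eqref{soft}, because $x_i^{k+1}\ne0$ and $\{\bz^k\}$ is bounded.

(b) By \eqref{compl} and (a),
\[
|s_i^{k+1}|\le2\tau_k|x_i^{k+1}|^{p-1}\le2|z_i^k|\big(|x_i^k|/|x_i^{k+1}|\big)^{1-p}=o(|z_i^k|).
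\]
Since $\|\bz^{k+1}-\bz^k\|\le C\|\bd^k\|$ and $\bz^{k+1}=\bx^k+\bd^k+\bd^{k+1}+\bs^{k+1}$,
\[
|z_i^k|\le|x_i^k|+|s_i^{k+1}|+C(\|\bd^k\|+\|\bd^{k+1}\|).
\]
The first two terms on the right are $o(|z_i^k|)$, and Lemma~\ref{lem.descent} bounds the rest by $C\sqrt{F_k}$.
\end{proof}

The following part of \cite[Theorem~4.9]{WYJ} holds in general.

\begin{lemma}\label{lem.support}
Every cluster point on the boundary of $\Omega$ is stationary. Every interior cluster point $\bx^*$ satisfies $\nabla_if(\bx^*)=0$ for $i\in\Ical(\bx^*)$.
\end{lemma}
\begin{proof}
Along a subsequence converging to a cluster point $\bx^*$, we have for $i\in\Ical(\bx^*)$ and large $k$
\[
\nabla_if(\bx^k)/\beta+d_i^k+\tau_k|x_i^k|^{p-1}\sgn(x_i^*)=0.
\]
If $\Ical(\bx^*)\ne\emptyset$, this forces $\tau_k$ to converge along the subsequence, and we pass to the limit. For an interior point the limit of $\tau_k$ is zero by Lemma~\ref{lem.absorb}(a).
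\end{proof}

\subsection{Global convergence}

Only interior cluster points remain to be considered. Given such a point $\bx^*$, we let $\Bcal$ be a small closed Euclidean ball centered at $\bx^*$ in the interior of $\Omega$, and set $\Kcal=\{k\mid\bx^k\in\Bcal\}$. A \emph{run} is a set of consecutive indices in $\Kcal$. By Lemma~\ref{lem.absorb}(a), $\tau_k\to0$ along $\Kcal$.

\begin{theorem}\label{thm.plane}
If $n\le2$, $f\in C^2$ and $\beta>L/2$, then every cluster point of IR1B is stationary.
\end{theorem}
\begin{proof}
Suppose not. After relabeling, we may assume that $\nabla_nf\ne0$ on $\Bcal$. Then $|s_n^k|$ is bounded away from zero for large $k\in\Kcal$. Since $|s_n^k|\le\tau_kw_n(\bx^k)$ and the weights of zero components are bounded on $\Bcal$, we obtain for these $k$
\begin{equation}\label{ghost}
0<|x_n^k|^{1-p}\le C\tau_k.
\end{equation}

We claim that $\tau_{k+1}>2\tau_k$ for all large $k\in\Kcal$. Otherwise Lemma~\ref{lem.absorb}(b) gives a subsequence on which the absorbing index satisfies $z_i^k\to0$. As $|z_n^k|\ge|s_n^k|$, this requires $n=2$ and $i=1$. On this subsequence $\bx^k\to\bm0$, and hence $\nabla_1f(\bm0)=0$. By \eqref{ghost} and Lemma~\ref{lem.absorb}(a), $|x_2^k|\le C|x_1^k|$. Therefore
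\[
|x_1^k|^{1-p}\le C|z_1^k|\le C\|\bx^k\|\le C|x_1^k|,
\]
which is impossible for $0\ne x_1^k\to0$. This proves the claim.

It follows that every run is finite. The iterates therefore travel infinitely often, within $\Bcal$, from arbitrarily near $\bx^*$ to arbitrarily near the boundary of $\Bcal$. Since $\bd^k\to\bm0$ and $x_n^k\to0$ along $\Kcal$, we must have $n=2$. Moreover, there is a segment $[a,a']\times\{0\}\subset\Bcal$ of cluster points, with $a<a'$ and $0\notin[a,a']$, that is traversed infinitely often. That is, there are arbitrarily late runs on which $x_1^k\in[a,a']$ and $\sum|d_1^k|\ge(a'-a)/2$.

By Lemma~\ref{lem.support}, $\nabla_1f=0$ on the segment. On these runs, \eqref{compl} and \eqref{ghost} give
\[
|d_1^k|\le|\nabla_1f(\bx^k)|/\beta+|s_1^k|\le C|x_2^k|+C\tau_k\le C\tau_k.
\]
By the claim, $\sum|d_1^k|$ is at most $C$ times the last $\tau_k$ of the run. This tends to zero, a contradiction.
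\end{proof}

We turn to least squares, where $f(\bx)=\frac12\|\bm A\bx-\bm b\|^2$ and $L=\lambda_{\max}(\bm A^T\bm A)$. No rank condition is imposed on $\bm A$.

\begin{lemma}\label{lem.linear}
For a least-squares objective and $\beta>L/2$, if $\bx^*$ is an interior cluster point, then $\bx^k-\bx^*$ decays geometrically.
\end{lemma}
\begin{proof}
For $k\in\Kcal$, let $\Scal=\{i\mid|x_i^k|>\nu_k\}$, and obtain $\tilde\bx$ from $\bx^k$ by setting the other components to zero. By \eqref{compl}, $|s_i^k|\le\nu_k$ on $\Scal$ and $|s_i^kx_i^k|\le\nu_k^2$ off $\Scal$. Hence
\[
\|\nabla_\Scal f(\tilde\bx)\|^2+|f(\bx^k)-f(\tilde\bx)|\le C(\|\bd^k\|^2+\nu_k^2).
\]
Let $f_\Scal$ be the minimum of $f$ over vectors supported in $\Scal$. Diagonalizing the restricted quadratic gives $0\le f(\tilde\bx)-f_\Scal\le C\|\nabla_\Scal f(\tilde\bx)\|^2$. There are only finitely many values $f_\Scal$, so for large $k\in\Kcal$ we have $f_\Scal=f^*$ and
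\begin{equation}\label{PL}
F_k\le C(\|\bd^k\|^2+\nu_k^2).
\end{equation}

By Lemma~\ref{lem.absorb}, there is $C_1$ such that, for large $k\in\Kcal$, the inequality $\tau_k>C_1F_k$ implies $\tau_{k+1}>2\tau_k>C_1F_{k+1}$. A late run $k_0,\dots,k_1$ thus has two parts, either of which may be empty. In the first, $\tau_k\le C_1F_k$. Then $\nu_k^2=o(F_k)$, so \eqref{PL} and Lemma~\ref{lem.descent} give $F_{k+1}\le\theta F_k$ for a fixed $\theta<1$. In the second, $F_k<\tau_k/C_1$ and $\tau_k$ at least doubles at each step. Since $\|\bd^k\|\le C\sqrt{F_k}$,
\[
\sum_{k=k_0}^{k_1}\|\bd^k\|\le C\big(\sqrt{F_{k_0}}+\sqrt{\tau_{k_1}}\big).
\]
The right side tends to zero as $k_0\to\infty$, uniformly in $k_1$. A run that starts late enough and close enough to $\bx^*$ therefore never ends. Its second part is empty because $\tau_k\to0$. Hence $F_k$ and $\bd^k$ decay geometrically.
\end{proof}

To show that the limit is stationary, we must exclude endless turn-taking among the small components, on every scale. The next lemma does this for one scale. Its proof is in Appendix~\ref{app}.

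\begin{lemma}\label{lem.mode}
Let $\bm0\preceq\bM\preceq\bm I$, and let $\Lambda$ be the finite set of positive eigenvalues of its principal submatrices. Let $\by^k$ decay geometrically, with $Z_k:=\sup_{l\ge k}\|\bM\by^l\|>0$ for all $k$. Put $\bt^k=\bM\by^k-\by^{k+1}$ and $\bar\nu_k=C_0Z_k^{1+\alpha}$, where $C_0,\alpha>0$. Suppose that, for all large $k$ and all $i$,
\begin{enumerate}
\item[(i)] $\min\{|y_i^k|,|t_i^k|\}\le\bar\nu_k$;
\item[(ii)] $y_i^{k+1}t_i^k\ge0$ or $\min\{|y_i^{k+1}|,|t_i^k|\}\le\bar\nu_k$.
\end{enumerate}
Then $\by^k=\mu^k\bv+O(\rho^k)$ for some $\mu\in\Lambda$, $\bv\ne\bm0$ and $\rho\in(0,\mu)$.
\end{lemma}

\begin{theorem}\label{thm.ls}
For a least-squares objective and $\beta\ge L$, every cluster point of IR1B is stationary.
\end{theorem}
\begin{proof}
Suppose that $\bx^*$ is an interior cluster point with $\nabla f(\bx^*)\ne\bm0$. By Lemma~\ref{lem.linear}, $\bx^k\to\bx^*$. Then $\tau_k\to0$, and $\tau_k>0$ for large $k$ because $\bs^k$ has a nonzero limit. Write $\bz^k=\bM\bx^k+\bm g$, where $\bM=\bm I-\bm A^T\bm A/\beta$ satisfies $\bm0\preceq\bM\preceq\bm I$.

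Call a representation
\[
\bx^k=\bm X^k+\by^k,\qquad \bm X^k=\sum_{j=0}^m\mu_j^k\bv_j,\qquad \by^k=O(\rho^k),
\]
an \emph{expansion of length $m$} if $1=\mu_0>\dots>\mu_m>\rho>0$ and $\mu_1,\dots,\mu_m\in\Lambda$. Lemma~\ref{lem.linear} provides one of length zero. We show that every expansion can be lengthened, which contradicts the finiteness of $\Lambda$.

Put $\bm\Sigma^k=\bM\bm X^k+\bm g-\bm X^{k+1}$ and $\bt^k=\bM\by^k-\by^{k+1}$, so that $\bs^k=\bm\Sigma^k+\bt^k$. Each component of $\bm X^k$ or $\bm\Sigma^k$ is a linear combination of the $\mu_j^k$. It either vanishes for all $k$ or is asymptotic to a nonzero multiple of some $\mu_j^k$, which dominates $\rho^k$. Partition the indices into
\[
\mathcal F=\{i\mid X_i\not\equiv0\},\quad \mathcal H=\{i\mid X_i\equiv0,\ \Sigma_i\not\equiv0\},\quad \mathcal U=\{i\mid X_i\equiv\Sigma_i\equiv0\}.
\]

Given a large $k$, choose $l\ge k$ to maximize $\tau_l$, and let $i$ be the absorbing index at iteration $l$. Both parts of Lemma~\ref{lem.absorb} apply. For an index in $\mathcal F$, the ratio $|x_i^l|/|x_i^{l+1}|$ is bounded away from zero, which part (a) excludes. For an index in $\mathcal H$, both $z_i^l$ and $s_i^l$ equal $\Sigma_i^l+O(\rho^l)$ for all $l$. Then $|s_i^{l+1}|/|z_i^l|$ is bounded away from zero, which part (b) excludes. Hence $i\in\mathcal U$ and $z_i^l=(\bM\by^l)_i$. With $Z_k$ as in Lemma~\ref{lem.mode}, it follows that $0<\tau_k\le\tau_l\le CZ_k^2$. Thus $Z_k>0$, and for a suitable $C_0$,
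\[
\nu_k\le\bar\nu_k:=C_0Z_k^{2/(2-p)}=O(\rho^k).
\]

We now verify (i) and (ii) for large $k$, using \eqref{compl}.
\begin{itemize}
\item If $i\in\mathcal F$, then $|x_i^k|>\bar\nu_k$, so $|s_i^k|\le\bar\nu_k$. This forces $\Sigma_i\equiv0$, and hence $|t_i^k|\le\bar\nu_k$.
\item If $i\in\mathcal H$, then $|s_i^k|>\bar\nu_k$, so $|y_i^k|=|x_i^k|\le\bar\nu_k$. Likewise $|y_i^{k+1}|\le\bar\nu_{k+1}\le\bar\nu_k$.
\item If $i\in\mathcal U$, then $y_i^k=x_i^k$ and $t_i^k=s_i^k$, and \eqref{compl} applies directly.
\end{itemize}
Lemma~\ref{lem.mode} gives $\by^k=\mu^k\bv+O(\tilde\rho^k)$ with $\mu\in\Lambda$, $\bv\ne\bm0$ and $\tilde\rho<\mu$. Necessarily $\mu\le\rho<\mu_m$, so we have an expansion of length $m+1$.
\end{proof}

\section{Counterexamples}

In this section, we show that the restrictions in Theorems~\ref{thm.plane} and~\ref{thm.ls} cannot be dropped. We fix arbitrary $p,c\in(0,1)$, $r>0$ and $n\ge3$, and put $b=(r/2)^{1/p}$.

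\subsection{$\ell_p$-constrained least squares with a long step}

Scaling $f$ and $\beta$ by the same factor leaves the iterates unchanged. The following example therefore covers every ratio $\beta/L\in(1/2,1)$.

\begin{theorem}\label{thm.lsfail}
Let $q\in(0,1)$, $\beta=1$ and
\[
f(\bx)=\tfrac12\|\bx-b\be_3\|^2-qx_1x_2.
\]
This is a strongly convex least-squares objective with $L=1+q$, minimized at the interior point $b\be_3$. There is $\bx^0\in\Omega$ from which IR1B satisfies $(\bx^k,\lambda^k)\to(\bm0,0)$, although $\nabla f(\bm0)=-b\be_3$.
\end{theorem}
\begin{proof}
The Hessian $\bm H$ has eigenvalues $1$ and $1\pm q$, and $f(\bx)=\frac12\|\bm H^{1/2}(\bx-b\be_3)\|^2$. Also $\bz^k=(qx_2^k,qx_1^k,b,0,\dots,0)$. We seek interior iterates whose first three components are positive and equal to $(a_k,t_k,\zeta_k)$ for even $k$ and $(t_k,a_k,\zeta_k)$ for odd $k$, the others being zero. By \eqref{soft}, it suffices to find $\tau_k>0$ with
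\begin{equation}\label{system}
\begin{gathered}
a_{k+1}=qa_k-\tau_kt_k^{p-1},\quad t_{k+1}=qt_k-\tau_ka_k^{p-1},\quad \zeta_{k+1}=b-\tau_k\zeta_k^{p-1},\\
t_k^{p-1}a_{k+1}+a_k^{p-1}t_{k+1}+\zeta_k^{p-1}\zeta_{k+1}=R_k,
\end{gathered}
\end{equation}
where $R_k=\bar R+(1-\kappa_{n-3})(a_k^p+t_k^p+\zeta_k^p)$ and $\bar R=\kappa_{n-3}r$.

Let $m=1/(1-p)>1$. For a small $\delta>0$, define the decreasing geometric sequences
\[
A_k=\delta q^k,\quad T_k=(A_{k+1}/\bar R)^m,\quad \Theta_k=(q-q^m)T_kA_k^{1-p},\quad W_k=(\Theta_k/b)^m.
\]
Fix $\theta\in(0,1/2)$ with $\theta(q+q^m)\le(q-q^m)/2$. Let $\mathcal X$ be the set of positive sequences $(a_k,t_k,\tau_k,\zeta_k)_{k\ge0}$ such that
\[
\Big|\Big(\frac{a_k}{A_k}\Big)^m-1\Big|\le\frac\theta2,\quad \Big|\frac{t_k}{T_k}-1\Big|\le\theta,\quad \frac14\le\frac{\tau_k}{\Theta_k}\le4,\quad 8^{-m}\le\frac{\zeta_k}{W_k}\le8^m.
\]
This is a product of compact intervals, so it is convex and compact in the product topology. Define a map on $\mathcal X$ by
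\begin{align*}
\hat a_k&=A_k+\sum_{l\ge k}q^{k-l-1}\tau_lt_l^{p-1},&
\hat t_k&=\Big(\frac{a_{k+1}}{R_k-a_k^{p-1}t_{k+1}-\zeta_k^{p-1}\zeta_{k+1}}\Big)^m,\\
\hat\tau_k&=(qt_k-t_{k+1})a_k^{1-p},&
\hat\zeta_k&=\Big(\frac{\tau_k}{b-\zeta_{k+1}}\Big)^m.
\end{align*}

The following estimates are uniform over $k$ and $\mathcal X$ as $\delta\to0$. We have $\tau_lt_l^{p-1}=O(A_l^{1+p(m-1)})$, so the series converges uniformly and $\hat a_k/A_k\to1$. The denominator in $\hat t_k$ tends to $\bar R$, so $\hat t_k/T_k=(a_{k+1}/A_{k+1})^m(1+o(1))$. Since $T_{k+1}=q^mT_k$, the choice of $\theta$ gives $\hat\tau_k/\Theta_k\in[3/8,15/8]$. Finally, $\hat\zeta_k/W_k=(\tau_k/\Theta_k)^m(1+o(1))$.

For small $\delta$, the map is therefore continuous and sends $\mathcal X$ into itself. It has a fixed point by the Schauder--Tychonoff theorem, and a fixed point satisfies \eqref{system}. The corresponding iterates are interior for small $\delta$, and both they and $\tau_k$ tend to zero.
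\end{proof}

\subsection{Smooth strongly convex objectives with a short step}

The preceding example uses a long step and a special initial point. Neither is needed for general smooth objectives. Let $\beta>1$, $h=1/\beta$ and $q=1-h$. Let $U$ be the set of interior points of $\Omega$ that have no zero component and satisfy
\[
\|\bx\|_\infty+\frac rp\|\bx\|_\infty^{1-p}<\frac{hb}2,\qquad \|\bx\|_\infty^{2-p}<\frac{hb}2|x_1|^{1-p}.
\]
The set $U$ is open, and it contains the small positive multiples of the all-ones vector.

The experiments in \cite{WYJ} start either at the origin or at $x_i^0=0.9(ry_i/\|\by\|_1)^{1/p}$, with independent $y_i$ uniform on $[0,1)$. In the latter case, $\|\bx^0\|_\infty/x_1^0\le y_1^{-1/p}$, and $\|\bx^0\|_\infty\to0$ in probability as $n\to\infty$. Hence $\bx^0\in U$ with probability tending to one, for fixed $p$, $r$ and $\beta$.

\begin{theorem}\label{thm.smooth}
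Let $\beta>1$ and $0<\eta<\min\{1/2,\beta-1\}$. There is $\gamma=\gamma(p,c,r,\beta,\eta)>0$ such that, for every $n\ge3$ and every Borel probability measure $\mathbb P$ on $\Omega$, there are $f\in C^\infty(\R^n)$ and a nonempty open set $V\subset U$ with the following properties.
\begin{enumerate}
\item[(a)] $(1-\eta)\bm I\preceq\nabla^2f\preceq(1+\eta)\bm I$ on $\R^n$, so that $\beta>L:=1+\eta$. The minimizer of $f$ is interior to $\Omega$.
\item[(b)] $\mathbb P(V)\ge\mathbb P(U)-\eta$.
\item[(c)] From every $\bx^0\in V\cup\{\bm0\}$, IR1B satisfies $(\bx^k,\lambda^k)\to(b\be_1,0)$. The point $b\be_1$ is interior to $\Omega$, and $\nabla f(b\be_1)=-\gamma\be_3$.
\end{enumerate}
\end{theorem}
\begin{proof}
We perturb $f_0(\bx)=\frac12\|\bx-b\be_1\|^2$. The first projection sends all of $U$ to the first axis, so it is enough to control a one-parameter family of trajectories. The variable $u=b-x_1$ serves as a clock.

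Choose $v_0\in(0,b/2)$ with $v_0(b/2)^{p-1}\le\kappa r/4$. For $u\in[0,v_0]$ and every $a$,
\begin{equation}\label{room}
B_a(u):=\kappa_a\big(r-(b-u)^p\big)-hu(b-u)^{p-1}\in[\kappa r/4,\ r/p].
\end{equation}

\emph{Step 1: reduction to the axis.} Run IR1B on $f_0$, so that $\bz^k=q\bx^k+hb\be_1$. For $\bx^0\in U$, put $t=R(\bx^0)|x_1^0|^{1-p}$ and $\tau_0=(z_1^0-t)|x_1^0|^{1-p}$. The definition of $U$ gives $z_1^0-t>hb/2$ and $|z_i^0|\le\tau_0|x_i^0|^{p-1}$ for $i\ge2$. Thus $\bx^1=t\be_1$ by \eqref{soft}. From $\bx^0=\bm0$, the first iterate is also a positive multiple of $\be_1$. In both cases $0<x_1^1\le z_1^0<b$. On the axis, the iteration is
\[
t\mapsto\min\{qt+hb,\ t+\kappa_{n-1}(r-t^p)t^{1-p}\}.
\]
It follows that $u^k:=b-x_1^k$ tends to zero, decreases for $k\ge1$, and satisfies $u^{k+1}\ge qu^k$ and $u^0>v_0$. Each $u^k$ is a continuous function of $\bx^0\in U$.

Let $\mathbb P'$ be the restriction of $\mathbb P$ to $U$, plus unit masses at the origin and at one point of $U$. Choose $v\in[v_0/2,v_0]$ that is not an atom of the distribution of any $u^k$ under $\mathbb P'$. For $\mathbb P'$-almost every $\bx^0$, there is then $k$ with $u^{k-1}>v$ and $u^k\in(qv,v)$. Hence there is a compact interval $J_0\subset(qv,v)$ such that the event
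\[
u^{k-1}>v\ \text{ and }\ u^k\in\operatorname{int}J_0\quad\text{for some }k\ge1
\]
fails on a set of $\mathbb P'$-measure less than $\eta$. The event holds at both unit masses. Let $V$ be the set of points of $U$ where it holds. Then $V$ is open and nonempty, and it satisfies (b). Fix a compact interval $J\subset(qv,v)$ with $J_0\subset\operatorname{int}J$. The intervals $q^kJ$, $k\ge0$, are pairwise disjoint.

Our objective will equal $f_0$ wherever $u\ge v$. After shifting the iteration counter, it remains to treat the initial points $(b-\omega)\be_1$ with $\omega\in J_0$.

\emph{Step 2: the trajectories.} Let $\delta_k=e^{-(N+k)^2}$, where the large number $N$ is chosen last. For $\omega\in J$, we prescribe
\[
\bar\bx^k=(b-q^k\omega,\ \xi_k,\ \zeta_k,\ 0,\dots,0),
\]
where $\xi_0=\zeta_0=0$ and, for $k\ge1$,
\[
(\xi_k,\zeta_k)=\begin{cases}\big(\delta_k,\ S_{k-1}\delta_{k-1}^2\big),&k\text{ odd},\\[2pt] \big(S_{k-1}\delta_{k-1}^{1-p},\ \delta_k^{2/(1-p)}\big),&k\text{ even}.\end{cases}
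\]
Thus $S_k=\xi_k^{p-1}\xi_{k+1}$ for odd $k$, and $S_k=\zeta_k^{p-1}\zeta_{k+1}$ for even $k\ge2$. The second and third indices are absorbing in turn. We set $S_0=r/p$ and define $S_k=S_k(\omega)$ for $k\ge1$ by requiring
\begin{equation}\label{tight}
\sum_iw_i(\bar\bx^k)\bar x_i^{k+1}=R(\bar\bx^k).
\end{equation}
Explicitly,
\[
S_k=B_{n-3}(q^k\omega)+(1-\kappa_{n-3})(\xi_k^p+\zeta_k^p)-\begin{cases}\zeta_k^{p-1}\zeta_{k+1},&k\text{ odd},\\ \xi_k^{p-1}\xi_{k+1},&k\text{ even}.\end{cases}
\]
This has the form $S_k=B_{n-3}(q^k\omega)+G_k(S_{k-1})$, where $G_k(S)$ is a linear combination of $1$, $S^p$ and $S^{p-1}$. Its coefficients do not depend on $\omega$, and they tend to zero as $N\to\infty$, uniformly in $k$.

For large $N$, \eqref{room} and induction show that all $S_k$ lie in $[\kappa r/8,2r/p]$, and $|G_k'|\le1/2$ on this interval. All $\bar\bx^k$ are then interior. If the derivatives of order less than $j$ of the $S_k$ are uniformly bounded, differentiating the recursion gives $|S_k^{(j)}|\le\frac12|S_{k-1}^{(j)}|+C_j$. By induction on $j$, the derivatives of each order are bounded on $J$, uniformly in $k$ and large $N$.

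\emph{Step 3: gluing.} Call a family $(g_k)$ of smooth functions on $J$ \emph{negligible} if, for some $\alpha>0$ and every $j\ge0$, we have $|g_k^{(j)}|\le C_j\delta_k^\alpha$ uniformly in $k$ and large $N$. For large $N$, $\delta_k\le\delta_{k-1}\le\delta_k^{3/4}$. Hence, for $k\ge1$, each of
\begin{equation}\label{negl}
\xi_k,\qquad \zeta_k,\qquad \zeta_k^{1-p},\qquad (\zeta_k/\xi_k)^{1-p}
\end{equation}
is a power of $S_{k-1}$ times a number bounded by a fixed positive power of $\delta_k$. These families are negligible.

Fix a smooth function $\vartheta$ supported in $\operatorname{int}J$ and equal to one on $J_0$. For a negligible family, define
\[
\mathcal E[g_k](u)=\sum_{k\ge0}(\vartheta g_k)(q^{-k}u),
\]
with $\vartheta g_k$ extended by zero. The series of $j$th derivatives is dominated by $C_j\sum_kq^{-jk}\delta_k^\alpha$, which is finite and tends to zero as $N\to\infty$. So $\mathcal E[g_k]$ is smooth on $\R$ and tends to zero in every $C^j$ norm. It vanishes outside $(0,v)$, and it takes the value $g_k(\omega)$ at $q^k\omega$ for $\omega\in J_0$.

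\emph{Step 4: the objective.} Fix a smooth function $\chi_0$ that is positive on $(-1,1)$ and zero elsewhere, with $\chi_0(0)=1$, and put $\chi(u)=\chi_0(u/(qv))$. Fix a smooth, compactly supported $\varrho$ with $\varrho(t)=t$ for $|t|\le2r^{1/p}$. Choose $\gamma>0$ so small that $3(2\gamma)^p<r/2$ and the Hessian of $\gamma\chi(u)\varrho(x_3)$ has norm at most $\eta/2$. Since $v\ge v_0/2$, this choice can be made to depend only on $p,c,r,\beta,\eta$.

Set $\tau_0=0$ and
\[
\tau_k=\big(q\zeta_k+h\gamma\chi(q^k\omega)-\zeta_{k+1}\big)\zeta_k^{1-p},\qquad k\ge1.
\]
The function $\chi$ has a positive minimum on $[0,q\max J]$. Hence, for large $N$, $\tau_k>0$ for all $k\ge1$. Writing $w_i^k=w_i(\bar\bx^k)$, define in order
\begin{align*}
\psi_3&=\beta\zeta_1\vartheta,\\
\psi_2&=\mathcal E\big[\beta(\xi_{k+1}-q\xi_k+\tau_kw_2^k)\big],\\
\psi_1'&=-\mathcal E\big[\beta\tau_kw_1^k+\psi_2'(q^k\omega)\xi_k+(\gamma\chi'+\psi_3')(q^k\omega)\zeta_k\big],\qquad \psi_1(v)=0.
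\end{align*}
Here $\zeta_1$ is a constant, and the families in brackets are negligible because those in \eqref{negl} are. With $u=b-x_1$, let
\[
f(\bx)=f_0(\bx)-\psi_1(u)-\psi_2(u)\varrho(x_2)-\big(\gamma\chi(u)+\psi_3(u)\big)\varrho(x_3).
\]
Then $f=f_0$ for $u\ge v$, $\nabla f(b\be_1)=-\gamma\be_3$, and $\|\nabla^2f-\bm I\|\le\eta$ for large $N$. The minimizer of $f$ is supported on the first three indices, and by strong convexity it lies within $2\gamma$ of $b\be_1$. Its value of $\|\cdot\|_p^p$ is at most $r/2+3(2\gamma)^p<r$. This proves (a).

\emph{Step 5: verification.} Let $\omega\in J_0$ and $u=q^k\omega$. The gradient step from $\bar\bx^k$ has components
\begin{align*}
z_1&=b-qu-h\big(\psi_1'(u)+\psi_2'(u)\xi_k+(\gamma\chi'+\psi_3')(u)\zeta_k\big),\\
z_2&=q\xi_k+h\psi_2(u),\qquad z_3=q\zeta_k+h(\gamma\chi+\psi_3)(u),
\end{align*}
and $z_i=0$ for $i>3$. Note that $\chi(u)=0$ for $k=0$ and $\psi_3(u)=0$ for $k\ge1$. Substituting the definitions gives
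\[
z_i=\bar x_i^{k+1}+\tau_kw_i^k,\qquad i=1,2,3.
\]
For $k\ge1$, \eqref{soft} and \eqref{tight} show that the next iterate is $\bar\bx^{k+1}$. For $k=0$, we have $\bz=\bar\bx^1$. This point lies in the weighted ball if $\epsilon(\bar\bx^0)^{p-1}(\xi_1+\zeta_1)\le B_{n-1}(\omega)$, which holds for large $N$ by \eqref{room}. IR1B therefore follows the prescribed trajectory. Since $\bar\bx^k\to b\be_1$ and $\tau_k\to0$, (c) follows.
\end{proof}

\section{Conclusions}

We have shown that IR1B can converge to a nonstationary interior point on smooth, well-conditioned, strongly convex problems, and that neither a small fixed stepsize nor its random initialization prevents this. For $\beta>L/2$, stationarity of all cluster points is guaranteed for all $C^2$ objectives exactly when $n\le2$. For least squares with $n\ge3$, it is guaranteed exactly when $\beta\ge L$, which includes the choice $\beta=1.1L$ in the signal recovery experiment of \cite{WYJ}. The objective in Theorem~\ref{thm.smooth} is not analytic. We leave open whether $\beta\ge L$ suffices for analytic objectives such as the logistic loss.

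\appendix
\section{Appendix: Proof of Lemma~\ref{lem.mode}: Extracting the leading mode}\label{app}

\begin{proof}
All indices $k$ below are large. Since $\by^{k+1}+\bt^k=\bM\by^k$, condition (ii) gives $\max\{|y_i^{k+1}|,|t_i^k|\}\le|(\bM\by^k)_i|+\bar\nu_k$. Hence
\begin{equation}\label{A1}
\max\{\|\by^{k+1}\|,\|\bt^k\|\}\le\|\bM\by^k\|+\sqrt n\,\bar\nu_k.
\end{equation}
Iterating this and using $\|\bM\|\le1$, we get $Z_k\le\|\by^k\|+CZ_k\sum_{l\ge k}Z_l^\alpha$. Thus $Z_k\le2\|\by^k\|$. In particular $\by^k\ne\bm0$, and the relative error $\varepsilon_k:=\bar\nu_k/\|\by^k\|\le2C_0Z_k^\alpha$ decays geometrically. Define
\[
Q_k=\frac{\langle\by^k,\bM\by^k\rangle}{\|\by^k\|^2}\in[0,1],\qquad \theta_k=\frac{\|\by^{k+1}\|}{\|\by^k\|},\qquad \Delta_k=\frac{\|\by^{k+1}-Q_k\by^k\|}{\|\by^k\|}.
\]
Let $\Scal=\Scal(k)=\{i\mid|y_i^k|>\bar\nu_k\}$. By (i), $|t_i^k|\le\bar\nu_k$ on $\Scal$.

\emph{Step 1: the quotient $Q_k$ is almost monotone.} We expand $\|\by^{k+1}\|^2=\langle\by^{k+1},\bM\by^k\rangle-\langle\by^{k+1},\bt^k\rangle$. Apply the Cauchy--Schwarz inequality for the semidefinite form $\bM$ to the first term, and (ii) and \eqref{A1} to the second. This gives
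\begin{equation}\label{A2}
\|\by^{k+1}\|^2\le\sqrt{Q_{k+1}}\,\|\by^{k+1}\|\sqrt{\langle\by^k,\bM\by^k\rangle}+C\bar\nu_kZ_k.
\end{equation}
Hence $\theta_k^2\le\theta_k\sqrt{Q_kQ_{k+1}}+C\varepsilon_k$, and so $\theta_k^2\le Q_kQ_{k+1}+C\varepsilon_k$. By (i) and \eqref{A1}, $\langle\by^k,\by^{k+1}\rangle=(Q_k+O(\varepsilon_k))\|\by^k\|^2$. Therefore
\begin{equation}\label{A3}
\Delta_k^2=\theta_k^2-Q_k^2+O(\varepsilon_k)\le Q_k(Q_{k+1}-Q_k)+C\varepsilon_k.
\end{equation}

\emph{Step 2: $Q_k$ is bounded away from zero.} If $\bu$ is supported in $\Scal$ and $(\bM\bu)_\Scal=\bm0$, then $\langle\bu,\bM\bu\rangle=0$ and so $\bM\bu=\bm0$. By linear algebra, $\|\bM\bu\|\le C\|(\bM\bu)_\Scal\|$ for all $\bu$ supported in $\Scal$. Applying this to the restriction of $\by^k$ gives
\[
\|\bM\by^k\|\le C\|\by^{k+1}\|+C\bar\nu_k.
\]
Since $\bM\by^k\to\bm0$ and $Z_k>0$, there are infinitely many $k$ with $\|\bM\by^k\|=Z_k$. For these $k$ we obtain $Z_k\le C\|\by^{k+1}\|$, because $\bar\nu_k=o(Z_k)$. Also $\langle\by^k,\bM\by^k\rangle\le CZ_k^2$. Now \eqref{A2} yields $1\le C\sqrt{Q_{k+1}}+o(1)$.

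Thus $Q_k\ge c_1$ infinitely often, for some $c_1>0$. As long as $Q_k\ge c_1/2$, dividing \eqref{A3} by $Q_k\le1$ gives
\begin{equation}\label{A4}
\Delta_k^2\le Q_{k+1}-Q_k+C\varepsilon_k.
\end{equation}
The errors are summable, so $Q_k\ge c_1/2$ and \eqref{A4} hold for all large $k$. It follows that $Q_k$ has a limit $\mu>0$ and that $\Delta_k\to0$.

\emph{Step 3: the convergence is geometric.} Put $D_k=\mu-Q_k$ and $\bu=\by_\Scal^k/\|\by^k\|$. Then $\|\bu\|=1+O(\varepsilon_k)$, and
\[
\|(\bM_{\Scal\Scal}-\mu\bm I)\bu\|\le\Delta_k+|D_k|+C\varepsilon_k,\qquad \langle\bu,(\bM_{\Scal\Scal}-\mu\bm I)\bu\rangle=-D_k+O(\varepsilon_k).
\]
There are finitely many sets $\Scal$, so the first relation shows that $\mu\in\Lambda$. Every symmetric matrix $\bm K$ satisfies $|\langle\bu,\bm K\bu\rangle|\le C_{\bm K}\|\bm K\bu\|^2$. The two relations therefore give $|D_k|\le C(\Delta_k^2+D_k^2+\varepsilon_k)$. Since $D_k\to0$, we get $|D_k|\le C(\Delta_k^2+\varepsilon_k)$.

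Together with \eqref{A4}, this yields, for some $c_2\in(0,1)$,
\[
D_{k+1}\le(1-c_2)D_k+C\varepsilon_k,\qquad D_k\ge-C\sum_{l\ge k}\varepsilon_l.
\]
So $D_k$ decays geometrically, and so does $\Delta_k$ by \eqref{A4}. Finally, $\bv^k:=\mu^{-k}\by^k$ satisfies
\[
\|\bv^{k+1}-\bv^k\|\le\mu^{-1}(\Delta_k+|D_k|)\|\bv^k\|.
\]
Hence $\bv^k$ converges geometrically to a nonzero vector $\bv$, as required.
\end{proof}

\end{document}
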